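# The Price of a Guarantee: A Dichotomy for LLM-Powered Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Data systems use a cheap proxy model to avoid calling an expensive LLM, the oracle, and then spend some oracle calls to guarantee the precision and recall of the result. For a single filter, the cost of this guarantee is understood. We determine it for queries that join several LLM predicates with each other and with ordinary tables. Our benchmark is the best algorithm that must be correct on all inputs but is tailored to the input at hand, as if its proxy were perfect.

We prove a dichotomy for all joins over distinct tables. If the query is *hierarchical*, a polynomial-time method, APPRAISE, certifies any result that exceeds the target by a fixed margin, within a constant factor of the benchmark on every input. It uses no proxy scores, and its cost is a simple combinatorial parameter of the data. If the query is not hierarchical, every polynomial-time method loses an almost polynomial factor even with a perfect proxy, unless 3SAT has randomized algorithms of time $2^{n^{1-\Omega(1)}}$. We also show, unconditionally, that some non-hierarchical joins cannot be certified at near-optimal cost without a proxy, and that transitivity saves at most a constant factor when certifying entity matching.

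## 1 Introduction

Data systems increasingly use LLMs to evaluate predicates over text. An analyst with $n$ contracts, $n$ laws and $n$ companies may want all triples in which the contract falls under the law and binds the company:
$$Q(x,y,z)\;=\;\mathrm{FallsUnder}(x,y)\wedge \mathrm{Binds}(x,z).$$
Evaluating both predicates with the best available LLM, the *oracle*, takes $2n^2$ calls. A system will instead obtain a result from a cheap *proxy*. It will then use the oracle to guarantee, with probability $1-\delta$, that precision and recall reach a target $T$.

For one filter, SUPG [1] gives such guarantees asymptotically, and BARGAIN [2] gives them at every sample size. The authors of BARGAIN leave joins and entity matching to future work. They observe that these can be treated as a filter on a cross product, and suggest that the structure of the operation should allow savings. We ask how large the savings can be, and when an efficient algorithm can obtain them.

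The example shows why the question is not one about filters. Suppose each contract has exactly one law and one company. The recall of each predicate can be checked with $O(n)$ calls, but these checks do not protect the query. One contract with $\sqrt n$ overlooked laws and $\sqrt n$ overlooked companies barely affects either predicate, yet halves the recall of the result. Sampling triples from the cross product does protect the query, but takes $\Theta(n^2)$ calls. The true cost lies in between.

| Approach | Guarantee on the result | Oracle calls |
|---|---|---|
| Check each predicate | No | $\Theta(n)$ |
| Sample the cross product | Yes | $\Theta(n^2)$ |
| **APPRAISE** | **Yes** | $O(n^{3/2})$ |
| Any method, with a perfect proxy | Yes | $\Omega(n^{3/2})$ |

*Table 1: Cost of certifying a correct result in the example.*

**APPRAISE Overview.** Precision is easy to check by sampling the proposed result. Recall requires the number of true answers. APPRAISE writes this number as a formula of sums and products. At each node of the formula it builds a sequence of unbiased estimators with doubling budgets. A sum gives its budget to its noisiest term, and a product gives equal budgets to its two factors. We charge this spending to disjoint changes of the oracle's verdicts that every correct algorithm has to rule out.

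**Contributions.**

- We determine the cost of a guarantee for every hierarchical join on every input, up to a constant factor, and attain it in polynomial time. Any heuristic can thus be given a guarantee for an extra cost of the order that every correct algorithm pays.
- For the same queries, we show that a perfect proxy lowers the cost of a $(1\pm\varepsilon)$-approximate count by a factor of at most $O(1/\varepsilon)$, at fixed confidence.
- For every other join, we show under a complexity assumption that efficient algorithms cannot come close to the optimal cost.
- We prove two unconditional lower bounds, one for certification without a proxy and one for entity matching.

Sec. 2 gives the background and the main theorem. Sec. 3 presents APPRAISE, Sec. 4 the negative results, and Sec. 5 related work. All proofs are in the appendix.

## 2 Background

### 2.1 Problem Definition

**Setup.** A *join query* $Q$ is a conjunction of atoms over distinct tables that returns all of its variables. Of these atoms, $m\ge1$ are *semantic* and the rest are ordinary. The tables are known and have $N$ rows in total. Let $U$ be the set of rows of the semantic tables. The oracle accepts an unknown, arbitrary subset $D\subseteq U$, and one call reveals whether one row is in $D$. A semantic join of two datasets, for example, is a semantic atom whose table is their cross product.

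A *candidate* is a tuple of the ordinary join of the tables. It is an *answer* if its $m$ semantic rows all lie in $D$. We write $Q(D)$ for the set of answers and $f(D)=|Q(D)|$.

**Quality Targets.** Fix $T\in(0,1)$ and $\delta\in(0,1/4]$. A set $Y$ *meets target $T$* if its precision and recall are both at least $T$, that is,
$$|Y\cap Q(D)|\ge T\max(|Y|,f(D)).$$
An algorithm may receive *advice*, such as a proposed result or a proxy's verdict on every row. It is *valid* if, for every $D$ and all advice, its output meets target $T$ with probability at least $1-\delta$. A *perfect proxy* is advice equal to $D$.

**Benchmarks.** $\mathrm{OPT}(D)$ is the infimum, over valid algorithms, of the expected number of calls on $D$. These algorithms may take unlimited time and may have the tables and $D$ built in. So $\mathrm{OPT}(D)$ is the cost of the guarantee alone. We define $\mathrm{OPT}_\varepsilon(D)$ in the same way for algorithms that must output a number in $(1\pm\varepsilon)f(D)$.

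**Notation.** The query is fixed. Hidden constants may depend on $Q$ and $T$, and on $\varepsilon$ and $\delta$ unless these are displayed. Logarithms are binary.

### 2.2 Hierarchical Joins

A *path* is a sequence of variables in which consecutive variables share an atom. Two semantic atoms $R,S$ are *tangled* if some path leads from a variable of $R$ to a variable of $S$ and contains no variable common to both. We call $Q$ *hierarchical* if it has no tangled pair.

When all atoms are semantic, this is the notion of Dalvi and Suciu [3]. With ordinary atoms, it is the path condition of Reshef, Kimelfeld and Livshits [4]. The query of Sec. 1 is hierarchical. The query $A(x)\wedge E(x,y)\wedge B(y)$, with $A$ and $B$ semantic, is not.

A *read-once formula* is a tree of sums, of any arity, and binary products. Each leaf has value $w\cdot\mathbb I[t\in D]$ for a positive integer $w$ and a row $t\in U$, and no row occurs twice. The next lemma adapts a standard fact [3, 5].

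**Lemma 1.** *If $Q$ is hierarchical and has a candidate, a read-once formula for $f$ of height $O(1)$ can be built in polynomial time.*

If there is no candidate, the result is empty and no calls are needed. We ignore this case from now on.

### 2.3 Overview and Outline

Define the *doubling number* $\kappa(D)$ as the largest number of pairwise disjoint sets $\Delta\subseteq U\setminus D$ with
$$f(D\cup\Delta)>2f(D).$$
This is a form of Nisan's block sensitivity [6]. Our hardness result uses the randomized version of Manurangsi's Almost-Exponential Time Hypothesis [7].

**Hypothesis H.** For no $\theta>0$ does 3SAT on $n$ variables have a bounded-error randomized algorithm with running time $O(2^{n^{1-\theta}})$.

**Theorem 2 (Dichotomy).** *Let $Q$ be a join query.*

*(a) If $Q$ is hierarchical, then $\mathrm{OPT}(D)+1=\Theta(\kappa(D)+1)$ on every input. For every fixed $\varepsilon>0$, there is a valid polynomial-time algorithm that takes a proposed result $Y$ as advice and makes $O(\mathrm{OPT}(D)+1)$ expected calls whenever $Y$ meets target $T+\varepsilon$.*

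*(b) If $Q$ is not hierarchical and Hypothesis H holds, then for every $\zeta\in(0,1)$, no valid polynomial-time algorithm makes*
$$O\big(2^{(\log N)^{1-\zeta}}(\mathrm{OPT}(D)+1)\big)$$
*expected calls whenever it is given a perfect proxy.*

Part (b) allows stronger advice than part (a), since $Q(D)$ can be computed from $D$ in polynomial time.

## 3 APPRAISE for Hierarchical Joins

### 3.1 Warm-up: What Every Algorithm Pays

A valid algorithm has to look inside any set of rows that could invalidate its output. Disjoint sets require separate calls, which gives the following bound.

**Lemma 3.** *For every join query, $\mathrm{OPT}(D)\ge\frac12\big\lfloor \kappa(D)/\lceil T^{-2}\rceil\big\rfloor$.*

In the example, $s$ extra rows create at most $s^2+s$ answers. A doubling set therefore has $\Omega(\sqrt n)$ rows, and $\kappa=O(n^{3/2})$. Conversely, each contract provides $\Omega(\sqrt n)$ disjoint doubling sets, each with $\lceil\sqrt n\rceil$ laws and as many companies. Hence $\kappa=\Theta(n^{3/2})$.

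The difficulty is to match Lemma 3 without knowing $D$, because the sets that matter depend on $D$.

### 3.2 Dividing the Lower Bound among Subformulas

Fix $D$ and a node $v$ of the formula. Let $U_v$ be the set of rows below $v$, and let $f_v(\cdot)$ be the value of $v$. Write $f_v=f_v(D)$ and $W_v=f_v(U)$. Expanding $v$ gives $W_v$ *monomials*, counted with multiplicity, each a nonempty set of at most $m$ rows. We omit $v$ at the root.

The *swing* of $\Delta\subseteq U_v$ is
$$g_v(\Delta)=f_v(D\cup\Delta)-f_v(D\setminus\Delta).$$
It counts the monomials that lie in $D\cup\Delta$ and meet $\Delta$. The *capacity* of $v$ at scale $\tau>0$ is
$$c_v(\tau)=\max\sum_i\min\big(1,\;g_v(\Delta_i)/\tau\big),$$
where the maximum is over families of disjoint sets $\Delta_i\subseteq U_v$. The algorithm never computes capacities.

**Lemma 4.** *Let $\lambda\ge1$.*

1. *$c_v$ is nonincreasing, $c_v(\tau/\lambda)\le\lambda c_v(\tau)$, and $\min(1,W_v/\tau)\le c_v(\tau)\le mW_v/\tau$.*
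2. *There are more than $c_v(\tau)/(\lambda m+1)-1$ disjoint sets of swing at least $\lambda\tau$.*
3. *At a sum with children $i$, $\sum_i c_i(\tau)\le c_v(\tau)$.*
4. *At a product of $a$ and $b$, for every $\tau<W_v$ there are $\alpha,\beta>0$ with*
$$f_a\beta+f_b\alpha+\alpha\beta\le4\tau\quad\text{and}\quad c_a(\alpha),\,c_b(\beta)\le2(m+1)\,c_v(\tau).$$

### 3.3 Estimation

An *estimator* for $v$ is a randomized procedure $\pi$ with output $X\ge0$ and $\mathbb EX=f_v$. Its *cost* is its expected number of calls. Its *noise* is $\nu(\pi)=\mathrm{Var}(X)/f_v$, or $0$ if $f_v=0$.

Averaging two independent runs doubles the cost and halves the noise. Since $\mathbb EX^2=f_v(f_v+\nu)$, sums and products of independent runs satisfy, for $f_v>0$,
$$\nu_{\rm sum}=\sum_i\frac{f_i}{f_v}\,\nu_i,\qquad \nu_{\rm prod}=f_a\nu_b+f_b\nu_a+\nu_a\nu_b.\tag{1}$$
The product rule is exactly the expression in Lemma 4(4). This match between variance and lower bound is what makes a constant ratio possible.

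**Ladders.** Every node has a *ladder* of estimators $\pi_j$, $j\in\mathbb Z$. Level $j$ has a budget of order $2^j$ and a *claimed noise* $s_j$.

For $j\le0$, $\pi_j$ does nothing with probability $1-2^j$ and outputs $0$. Otherwise it draws a uniform monomial, and outputs $2^{-j}W_v$ if all its rows are accepted and $0$ if not. Its cost is at most $m2^j$ and its noise is at most $s_j:=2^{-j}W_v$. Higher levels are built in order and on demand.

> **Algorithm 1: Building level $j\ge1$ at node $v$.**
>
> 1. If $2^j\ge|U_v|$, let $\pi_j$ evaluate $v$ exactly, set $s_j=0$, and return. This covers all leaves.
> 2. If $v$ is a sum, it keeps a level $j_i$ for each child between calls, initially $\lceil\log(W_i/W_v)\rceil$. Repeatedly pick a child with the largest $s_{i,j_i}$ and raise $j_i$ by one. Stop before the first raise that would violate $\sum_i2^{j_i}\le2^j$. Let $\pi'_j$ be the sum of the $\pi_{i,j_i}$, and let $s'_j=\max_i s_{i,j_i}$.
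> 3. If $v$ is a product of $a$ and $b$, build level $j$ of both. Let $X_{a,j}$ be the larger of two fresh runs of $\pi_{a,j}$, and define $X_{b,j}$ likewise. Let $\pi'_j$ be the product of $\pi_{a,j}$ and $\pi_{b,j}$, and let
> $$s'_j=X_{a,j}\,s_{b,j}+X_{b,j}\,s_{a,j}+s_{a,j}\,s_{b,j}.$$
> 4. If $s'_j\le s_{j-1}/2$, set $(\pi_j,s_j)=(\pi'_j,s'_j)$. Otherwise let $\pi_j$ average two runs of $\pi_{j-1}$, and set $s_j=s_{j-1}/2$.

**Guarantees and Proof Overview.** Claimed noises are random and can be too small. A union bound over nodes and levels would lose a logarithmic factor. Two features of Algorithm 1 avoid this loss. Claims at least halve from one level to the next, and taking the larger of two runs squares the chance of an underestimate. As a result, one random factor of bounded mean corrects all the claims at a node.

Let $B_v(\tau)=\min\{2^j:s_j\le\tau\}$ be the budget at which $v$ first claims noise at most $\tau$.

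**Lemma 5.** *There is a constant $K\ge1$, depending only on $Q$, such that the following hold at every node $v$.*

1. *$\pi_j$ has cost at most $K2^j$. The costs of all runs made in building the levels up to $j$ also total at most $K2^j$.*
2. *There is a random $Z_v\ge1$ with $\mathbb EZ_v\le K$ and $\nu(\pi_j)\le Z_vs_j$ for all $j$.*
3. *$\mathbb EB_v(\tau)\le Kc_v(\tau)$ for every $\tau>0$.*

### 3.4 Final Algorithm and Guarantees

> **Algorithm 2: APPRAISE for counting.** Let $\Lambda=128$ and $\eta=\varepsilon^2/(2\Lambda^3K)$.
>
> 1. A *trial* builds its own ladder at the root. For $j=0,1,\dots$, it runs $\pi_j$ to obtain $X_j$. At the first $j$ with $s_j\le\eta(X_j+1)$, it outputs a fresh run of $\pi_j$.
> 2. Interleave $r=4\lceil5+\log(1/\delta)\rceil$ independent trials, one oracle call at a time, until $3r/4$ have finished. Return the median of their outputs.

**Theorem 6.** *Let $Q$ be hierarchical and $\varepsilon\in(0,1/2]$. Algorithm 2 runs in polynomial time and returns a number in $(1\pm\varepsilon)f(D)$ with probability at least $1-\delta$. Its expected number of calls is*
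$$O\Big(\log\tfrac1\delta\cdot\min\Big\{\frac{\kappa(D)+1}{\varepsilon^2},\ \frac{\mathrm{OPT}_\varepsilon(D)+1}{\varepsilon}\Big\}\Big).$$

The ratio $1/\varepsilon$ is necessary already for a large filter that accepts about half of its rows. There a perfect proxy can be verified with $O(1/\varepsilon)$ calls, whereas estimating the bias of a coin takes $\Omega(1/\varepsilon^2)$ samples (see also [8]).

**Certifying a Result.** To *audit* a proposal $Y$, compute an estimate $\hat f$ with relative error $\varepsilon/8$. If $Y$ is empty, accept exactly when $\hat f=0$. Otherwise, sample from $Y$ to obtain an estimate $\hat p$ of its precision with error $\varepsilon/4$, and accept if
$$\hat p\cdot\min(1,|Y|/\hat f)\ge T+\varepsilon/2,$$
where $|Y|/0=\infty$. This audit yields Theorem 2(a).

The count does not depend on $Y$. A system can therefore count once, improve its result by any means, and test each new proposal at a cost independent of $N$ and $\kappa$.

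## 4 Other Joins and Entity Matching

### 4.1 Non-Hierarchical Joins

A tangled pair lets the tables encode any graph, with rows as vertices and candidates as edges. A doubling set is then a dense subgraph. We use the following result, in which the density of a $k$-set is its number of edges divided by $\binom k2$.

**Theorem 7 (Manurangsi [7, Theorem 1]).** *Under Hypothesis H, for every $\xi\in(0,1)$, no randomized polynomial-time algorithm, given $k$ and a graph on $n$ vertices, distinguishes the case that there is a $k$-clique from the case that every $k$-set has density at most $2^{-(\log n)^{1-\xi}}$.*

The statement in [7] is for deterministic algorithms. Its reduction is deterministic, so it gives the randomized form as well.

**Proof Overview for Theorem 2(b).** One hidden clique hardly changes $\mathrm{OPT}$, so the number of calls does not reveal it. We use the *locations* of the calls instead. A valid algorithm must touch any large clique with constant probability. If it is also nearly optimal, it touches few vertices of a sparse graph. Repeatedly keeping only the touched vertices therefore shrinks a sparse graph while preserving much of a clique.

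### 4.2 Joins Where a Proxy Is Necessary

For hierarchical joins, a good proposal is all the advice that is needed. This fails for other joins, even with unlimited computation. Consider
$$Q_k=A_1(x_1)\wedge\dots\wedge A_k(x_k)\wedge S(x_1,\dots,x_k),$$
with all atoms semantic.

**Theorem 8.** *Fix $k\ge3$. For every large integer $q$, there are tables of size $q^{O(k)}$ and a set $Y$ with the following property. Every valid algorithm for $Q_k$ with advice $Y$ makes $\Omega(q^{k-1})$ expected calls on some $D$ with $Q_k(D)=Y$ and $\mathrm{OPT}(D)=O(q)$.*

### 4.3 Transitivity

In entity matching, the rows are the $\binom n2$ pairs of $n$ records. Suppose the oracle is promised to be an equivalence relation, so that algorithms need to be valid only on such oracles.

**Proposition 9.** *For every equivalence relation $D$ with $f\ge1$ matching pairs, $\mathrm{OPT}(D)+1=\Theta(n^2/f)$, both with and without the promise.*

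Transitivity may help to find the matches, but it saves at most a constant factor in certifying them.

## 5 Related Work

**LLM-Powered Data Processing with Guarantees.** SUPG [1], BARGAIN [2] and ACTIS [9] tune a single filter. BARGAIN also shows that recall guarantees force low precision when positives are rare, for samplers that favor high proxy scores. Anthony and Salehzadeh Nobari [10] give matching bounds for certifying that one excluded pool contains few relevant items. This is essentially the one-atom case of Theorem 2(a).

For larger queries, Stretto [11] bounds end-to-end quality on a sample, and UniBays [12] estimates it from lineage and calibrated scores. Kim and Pae [13] formulate the output-level target used here and explain why per-operator targets are inadequate. They optimize predicted quality under calibration. Zhu et al. [14] use embeddings to estimate aggregates over semantic joins. To our knowledge, no earlier work determines the oracle cost of a guarantee for joins of several predicates.

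**Instance Optimality and Join Estimation.** Instance optimality is due to Fagin, Lotem and Naor [15]. Our benchmark is the randomized certificate complexity of Aaronson [16], used for this purpose by Grossman, Komargodski and Naor [17]. Lemma 3 is the usual block sensitivity argument [6].

Abo-Khamis et al. [18] estimate the size of an ordinary join in instance-optimal time, and Hu and Yi [19] connect hierarchical queries with instance-optimal parallel evaluation. Neither has hidden verdicts. Treating heavy and light join values separately goes back at least to bifocal sampling [20], and setting sample sizes from preliminary estimates is classical [21].

## 6 Conclusion

Under Hypothesis H, the hierarchical joins are exactly those for which an efficient algorithm can guarantee precision and recall at the optimal oracle cost, up to a constant factor. For these joins the cost is the doubling number, and proxies cannot lower it.

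Our results concern the cost of certifying a result, not the cost of finding a good proposal. The constants are not optimized, and we have run no experiments. Projections and self-joins remain open, as does a classification of the joins that behave as in Theorem 8.

## Appendix A: Proofs

### A.1 Basic Tools

Call $D$ and $D'$ *incompatible* if no output is correct for both. An output that meets target $T$ has size between $Tf(D)$ and $f(D)/T$. So $f(D')>f(D)/T^2$ implies incompatibility.

**Fact 10.** *If $D$ and $D'$ are incompatible, a valid algorithm run on $D$ calls the oracle on a row where they differ with probability at least $1/2$.*

*Proof.* Run the algorithm on both with the same advice and random choices. If no such row is called, the outputs agree, so one of them is wrong. This has probability at most $2\delta$. ∎

**Lemma 11.** *Let $f(D)>0$, partition $U\setminus D$ into $G_1$ and $G_2$, and let $b_1,b_2>0$. Suppose that accepting fewer than $b_i$ further rows from each $G_i$ always creates at most $(1-T)f(D)/2$ new answers. Then*
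$$\mathrm{OPT}(D)=O\big(1+|G_1|/b_1+|G_2|/b_2\big).$$

*Proof.* Check $O(1)$ uniform members of $Q(D)$, and $O(1+|G_i|/b_i)$ uniform rows of each nonempty $G_i$. If all verdicts agree with $D$, return $Q(D)$. Otherwise evaluate the query exactly.

Suppose the actual oracle removes more than a $(1-T)/2$ fraction of $Q(D)$, or accepts at least $b_i$ rows of some $G_i$. For suitable constants, the checks detect this with probability $1-\delta$. In the remaining case, at least $(1+T)f(D)/2$ answers survive and at most $(1-T)f(D)/2$ are new, so $Q(D)$ meets the target. ∎

*Proof of Lemma 1.* Let $\sigma(z)$ be the set of semantic atoms that contain $z$. Suppose $z$ and $z'$ are joined by a path whose interior variables lie in no semantic atom. Then $\sigma(z)$ and $\sigma(z')$ are comparable under inclusion, since otherwise an atom from each difference would give a tangled pair.

Now suppose $Q$ is connected and some semantic atom has a variable. Choose $x$ with $\sigma(x)$ maximal. Along any path from $x$, list the variables $x=z_0,z_1,\dots$ with nonempty $\sigma$. We show by induction that $\sigma(z_i)\subseteq\sigma(x)$. The set $\sigma(z_{i+1})$ is comparable with $\sigma(z_i)$, so it meets $\sigma(x)$. Hence $z_{i+1}$ and $x$ share an atom, their sets are comparable, and maximality gives the inclusion. It follows that $x$ lies in every semantic atom.

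Build the formula recursively. A connected query as above is the sum, over values of $x$, of the queries with $x$ fixed, and these use disjoint semantic rows. A disconnected query is the product of its components. Neither step creates a tangled pair. A semantic atom with no variables left is a leaf or zero. A component with no semantic atom is an integer, which we compute directly.

Finally, delete zero terms and push constant factors down to the leaves. The recursion has constant depth and polynomial size. ∎

*Proof of Lemma 3.* Disjoint sets of rejected rows create disjoint sets of new answers. The union of $\lceil T^{-2}\rceil$ doubling sets thus raises the count above $f(D)/T^2$. Form $\lfloor\kappa/\lceil T^{-2}\rceil\rfloor$ disjoint such unions and apply Fact 10 to each. ∎

### A.2 APPRAISE

*Proof of Lemma 4.* A monomial meets at most $m$ sets of a disjoint family. This gives the upper bound in (1). The lower bound uses $\Delta=U_v$, and the rest of (1) is immediate.

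For (2), take an optimal family. Group its sets greedily, closing a group when its terms $\min(1,g_v/\tau)$ total at least $\lambda m$. Every group, including a last unclosed one, totals less than $\lambda m+1$. This gives the stated number of closed groups. A monomial counted by a member's swing is also counted by the swing of the group's union, and it is counted by at most $m$ members. So each union has swing at least $\lambda\tau$.

For (3), combine optimal families of the children.

For (4), put $c=c_v(\tau)\ge1$ and $M=2(m+1)c$. Let $\alpha_0=\inf\{\alpha>0:c_a(\alpha)\le M\}$ and define $\beta_0$ likewise. Both are finite by (1).

For $\Delta\subseteq U_a$ we have $g_v(\Delta)=f_b\,g_a(\Delta)$. So if $f_b>0$, then $c_a(\tau/f_b)\le c$. Hence $f_b\alpha_0\le\tau$, and symmetrically $f_a\beta_0\le\tau$.

Suppose $\alpha_0\beta_0>\tau$, and choose $\alpha<\alpha_0$ and $\beta<\beta_0$ with $\alpha\beta\ge\tau$. By (2), $a$ has more than $2c-1\ge c$ disjoint sets of swing at least $\alpha$. The same holds for $b$ and $\beta$. Pair these sets. For $A\ge A'\ge0$ and $B\ge B'\ge0$,
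$$AB-A'B'\ge(A-A')(B-B'),$$
so the union of each pair has swing at least $\tau$ at $v$. This gives $c_v(\tau)>c$, a contradiction.

Thus $f_a\beta_0+f_b\alpha_0+\alpha_0\beta_0\le3\tau$. Take $\alpha$ and $\beta$ slightly larger than $\alpha_0$ and $\beta_0$. ∎

*Proof of Lemma 5.* For the analysis, imagine every ladder generated in full in advance, including $(\pi'_j,s'_j)$ for all $j\ge1$. Only the requested levels are paid for. Since $D$ is fixed, disjoint subtrees are independent. We always have $s_j\le s_{j-1}/2$, and $s_j\le s'_j$ for $j\ge1$.

We use induction on height, with constant $K'$ for the children. If $\tau\ge W_v$, then $W_v/\tau\le B_v(\tau)<2W_v/\tau$, and (3) follows from Lemma 4(1). So assume $\tau<W_v$, whence $c_v(\tau)\ge1$.

For (2), it suffices to treat the $\pi'_j$. The bound holds at levels $j\le0$ and at exact levels, and averaging preserves it. At a leaf, $Z_v=1$ and $B_v(\tau)\le2$.

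*Sums.* Initially $2^{j_i}=B_i(W_v)$, and these numbers total between $1$ and $2$. Part (1) follows from the invariant $\sum_i2^{j_i}\le2^j$. For (2), Eq. (1) lets us take $Z_v=\sum_i(f_i/f_v)Z_i$, or $Z_v=1$ if $f_v=0$.

For (3), note that the largest claim among the children never increases. While it exceeds $\tau$, only children with claims above $\tau$ have been raised. So $2^{j_i}\le B_i(\tau)$ for all $i$, even after the next raise. If $2^j\ge\sum_iB_i(\tau)$, that raise is allowed, and the loop ends with $s'_j\le\tau$. Hence $B_v(\tau)\le2\sum_iB_i(\tau)$. Lemma 4(3) gives $\mathbb EB_v(\tau)\le2K'c_v(\tau)$.

*Products.* Part (1) follows from a geometric sum over levels. For (2), assume $f_a,f_b>0$, as otherwise the noise is zero. Define
$$H_a=\sup_{j\ge1}\frac{f_a}{X_{a,j}+s_{a,j}}.$$
Condition on the ladder of $a$ and on $Z_a$, and put $u_j=4Z_as_{a,j}/f_a$. By Chebyshev's inequality for each of the two runs,
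$$\mathbb P(X_{a,j}<f_a/2)\le\min(1,u_j)^2.$$
Outside this event the $j$-th ratio is at most $2$. On it, the ratio is at most $4Z_a/u_j$. Since $u_j$ at least halves at each level, the conditional mean of $H_a$ is at most
$$2+4Z_a\sum_{j:\,u_j>0}\min(u_j,1/u_j)\le2+16Z_a.$$
Define $H_b$ likewise. By Eq. (1), $\nu(\pi'_j)\le Z_vs'_j$ for
$$Z_v=H_aZ_b+H_bZ_a+Z_aZ_b.$$
The two factors in each term are independent, so $\mathbb EZ_v=O(K'^2)$.

For (3), take $\alpha,\beta$ from Lemma 4(4). Let $J\ge1$ be least with $s_{a,J}\le\alpha$ and $s_{b,J}\le\beta$. Then
$$\mathbb E2^J\le2+\mathbb EB_a(\alpha)+\mathbb EB_b(\beta)=O(K'c_v(\tau)).$$
Given the children's ladders, the variables $s'_{J+k}$, $k\ge0$, are independent, with means at most
$$2^{-k}(2f_a\beta+2f_b\alpha+\alpha\beta)\le8\tau2^{-k}.$$
For $k\ge5$, each exceeds $\tau$ with probability at most $1/4$. The conditional mean of $B_v(\tau)$ is therefore at most $2^{J+5}\sum_{i\ge0}2^i4^{-i}=64\cdot2^J$. ∎

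*Proof of Theorem 6.* Write $f=f(D)$ and $F=f+1$.

*Accuracy of a trial.* Given the ladder, Markov's inequality bounds the chance of stopping at level $j$ by $\eta F/s_j$. Summing a geometric series, the trial stops with $s_j>\Lambda\eta F$ with probability at most $2/\Lambda$. Also $\mathbb P(Z>\Lambda K)\le1/\Lambda$.

If $f=0$, the output is $0$. Otherwise, outside these two events, the fresh run has variance at most
$$\Lambda^2K\eta Ff\le\varepsilon^2f^2/\Lambda.$$
By Chebyshev's inequality, a trial is inaccurate with probability at most $4/\Lambda=1/32$.

*Cost of a trial.* Let $C=1+c(\eta F/2)$, and let $J\ge0$ be least with $s_J\le\eta F/2$. Then $\mathbb E2^J\le KC$. Passing level $J+k$ requires $X_{J+k}<f/2$. This is impossible if $f=0$, and otherwise has conditional probability at most $4Z2^{-k}$.

For $u\ge1$, we have $Z\le u$ and $2^J\le uC$ except with probability $2K/u$. Take $k=\lceil2\log u\rceil$. Then, except with probability $O(1/u)$, the trial stops at a level with $2^j\le2u^3C$. By Lemma 5(1), the expected number of calls at such levels is $O(u^3C)$. Markov's inequality now gives a constant $K_1$ with
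$$\mathbb P(\text{the trial makes more than }u^4C\text{ calls})\le K_1/u.$$

*Combining trials.* Imagine all trials run to completion. An inaccurate median requires at least $r/4$ inaccurate trials, which has probability at most $2^r32^{-r/4}\le\delta$.

More than $u^4C+1$ rounds of interleaving require at least $r/4$ trials with more than $u^4C$ calls. For $u\ge16K_1$, this has probability at most
$$2^r(K_1/u)^{r/4}\le(16K_1/u)^5.$$
Integrating the tail shows that the expected number of calls is $O(rC)$.

*Bounding $C$.* If $\Delta$ has swing at least $2F$, then $\Delta\setminus D$ is a doubling set. Lemma 4(2) gives $c(2F)\le(m+1)(\kappa+1)$. By Lemma 4(1), $C=O((\kappa+1)/\varepsilon^2)$.

If $\Delta$ has swing at least $8\varepsilon F$, then $f(D\cup\Delta)>(1+4\varepsilon)f$ or $f(D\setminus\Delta)<(1-4\varepsilon)f$. In either case no number approximates both that count and $f$, because $\varepsilon\le1/2$. Fact 10 and Lemma 4(2) give $c(\varepsilon F)\le(8m+1)(2\,\mathrm{OPT}_\varepsilon+1)$. By Lemma 4(1), $C=O((\mathrm{OPT}_\varepsilon+1)/\varepsilon)$.

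*Time.* A trial stops by level $\log N+1$, where evaluation is exact, so only $O(\log N)$ levels are used at each node. A uniform monomial is drawn top-down using the weights $W_v$. A run at a node uses $O(N)$ runs at each child, and the height is constant. ∎

*Proof of Theorem 2(a).* We may assume $\varepsilon\le\min(1/2,1-T)$. For nonempty $Y$ with precision $p$,
$$\frac{|Y\cap Q(D)|}{\max(|Y|,f)}=p\cdot\min(1,|Y|/f).$$
If both estimates are accurate, the audit computes this quantity within $\varepsilon/4+\varepsilon/7<\varepsilon/2$. It then rejects any $Y$ that misses target $T$, and accepts any $Y$ that meets target $T+\varepsilon$. The same holds for empty $Y$.

In round $i=1,\dots,|U|$, run a fresh audit with failure probability $\delta2^{-i}$. Return $Y$ if it is accepted, and otherwise call the oracle on the $i$-th row. After the last round, return $Q(D)$. This algorithm is valid by a union bound.

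If $Y$ meets target $T+\varepsilon$, round $i$ is reached with probability at most $4^{1-i}$. By Theorem 6 and Hoeffding's inequality, it costs $O(i(\kappa+1))$ in expectation. The total is $O(\kappa+1)$. Building in $Y=Q(D)$ shows that $\mathrm{OPT}(D)=O(\kappa+1)$, and Lemma 3 gives the converse. ∎

### A.3 Other Joins and Entity Matching

*Proof of Theorem 2(b).* Suppose $\mathcal A$ is such an algorithm. We solve the problem of Theorem 7 with $\xi=\zeta/3$, on input $(G,k)$ with $n$ large. Put
$$\gamma=2^{-(\log n)^{1-\xi}},\qquad r=\lceil16(\log n)^\xi\rceil,\qquad \ell_i=k2^{-i}.$$
Call $G$ *sparse* if every $k$-set has density at most $\gamma$. By averaging, any $s$ vertices of a sparse graph span at most $\gamma\max(s,k)^2/2$ edges.

We may assume $k\ge\gamma^{-1/2}$, since otherwise a sparse graph has no edges. As $\xi<1/2$, we have $2^r=\gamma^{-o(1)}$. Hence $\ell_i\ge\gamma^{1/4}k\ge\gamma^{-1/4}$ for all $i\le r$.

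*Encoding a bipartite graph.* Take tangled atoms $R,S$ and a shortest path witnessing this, from $x$ to $y$. Among the variables of the path, $R$ contains only $x$ and $S$ contains only $y$.

For each edge $e=(u,w)$ of a bipartite graph, assign $u$ to $x$, $w$ to $y$, $e$ to every interior variable of the path, and a fixed constant to all other variables. Let each table consist of the projections of these assignments. Consecutive path variables share an atom, so the candidates are exactly these assignments. The rows of $R$ and $S$ correspond to the non-isolated left and right vertices.

*The instances.* For a vertex set $V$ of $G$ and $\ell=\ell_i$, take two copies of $V$, joining left $u$ to right $w$ when $uw$ is an edge of $G$. Add $P=\lfloor T^2\ell^2/8\rfloor$ disjoint edges on new vertices, and encode this graph. Let $D$ reject exactly the rows of $R$ and $S$ that are copies of vertices in $V$, so that $f(D)=P$.

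Write $\mathcal A(V,\ell)$ for a simulated run of $\mathcal A$ with oracle and advice $D$. A vertex is *touched* if one of its copies is called. We need two properties.

(i) *Any fixed clique in $V$ of size at least $\ell/2$ is touched with probability at least $1/2$.* Accepting its rows creates more than $\ell^2/8\ge P/T^2$ answers, so Fact 10 applies.

(ii) *If $G$ is sparse, the expected number of touched vertices is at most $\gamma^{-o(1)}(1+\gamma^{1/8}|V|/\ell)$.* Accepting fewer than $b=\gamma^{-1/8}\ell$ rows creates at most
$$\gamma\max(b,k)^2\le\gamma^{1/2}\ell^2=o(P)$$
answers. Lemma 11, with $G_2=\emptyset$, gives $\mathrm{OPT}(D)=O(1+|V|/b)$. Finally, $N=n^{O(1)}$ implies $2^{(\log N)^{1-\zeta}}=\gamma^{-o(1)}$.

*The test.* Let $V_0$ contain all vertices. For $i=0,\dots,r-1$, start with $V_{i+1}=\emptyset$ and repeat the following $\lceil4\ell_i\rceil$ times: run $\mathcal A(V_i\setminus V_{i+1},\ell_i)$ and add the touched vertices to $V_{i+1}$. Report a clique if $V_r$ spans at least $\ell_r(\ell_r-1)/2$ edges. This takes polynomial time.

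Suppose $V_i$ contains a clique of size at least $\ell_i$. While fewer than $\ell_i/2$ of its vertices are in $V_{i+1}$, each run adds another with conditional probability at least $1/2$, by (i). So $V_{i+1}$ contains a clique of size at least $\ell_{i+1}$, except with probability $e^{-\Omega(\ell_i)}$. If $G$ has a $k$-clique, the test therefore reports one with probability $1-o(1)$.

If $G$ is sparse, (ii) gives
$$\mathbb E|V_{i+1}|\le\gamma^{-1/16}k+\gamma^{1/16}\,\mathbb E|V_i|.$$
Since $\gamma^{r/16}n\le1$, we get $\mathbb E|V_r|\le2\gamma^{-1/16}k+1$. So $|V_r|\le\gamma^{-1/8}k$ with probability $1-o(1)$. In that case $V_r$ spans at most $\gamma^{3/4}k^2/2=o(\ell_r^2)$ edges, and the test reports no clique. This contradicts Theorem 7. ∎

*Proof of Theorem 8.* Put
$$n=q^{10k},\quad d=kq^{2k+2},\quad M=dn,\quad \mu=M/q^k,\quad s=\lfloor q^{k-1}/12\rfloor.$$

*The tables.* Give each $A_i$ its own $n$ rows, called vertices. Give $S$ a collection of $M$ independent uniform $k$-tuples. For a vertex set $X$ with parts $X_i$, let $e(X)$ count the tuples inside $X$. With probability $1-o(1)$, the following all hold.

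- The tuples are distinct, since $M^2/n^k=o(1)$.
- Every $X$ has $\big|e(X)-M\prod_i(|X_i|/n)\big|\le\mu/q$. By Hoeffding's inequality, this fails with probability at most $2^{kn}\cdot2e^{-2kn}$.
- For every set of $s$ vertices, at most $3s$ tuples have two or more vertices in the set. This fails with probability at most $(kn)^s(Ms^2/n^2)^{3s}=(kd^3s^6/n^2)^s$.

Fix such tables. Add a set $Y$ of $P=\lfloor T^2\mu/2\rfloor$ disjoint candidates on new values, whose rows are accepted by all the oracles $D_X$ below.

Let $X$ contain each original vertex independently with probability $1/q$. Let $D_X$ accept the vertices in $X$ and the tuples that are *not* inside $X$. Then $Q_k(D_X)=Y$. Call $X$ *typical* if $|X_i|\in(1\pm1/q)n/q$ for all $i$. This has probability $1-o(1)$ and implies $e(X)=(1+o(1))\mu$.

*Upper bound on OPT.* Let $X$ be typical. Accepting fewer than $\theta n/q$ further vertices and fewer than $\theta\mu$ further tuples creates at most
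$$\big((1+\theta)^k-1+\theta+o(1)\big)\mu$$
answers. For a small constant $\theta$, this is at most $(1-T)P/2$. There are at most $kn$ rejected vertices and exactly $e(X)$ rejected tuples, so Lemma 11 gives $\mathrm{OPT}(D_X)=O(q)$.

*Lower bound.* For typical $X$, accepting all tuples raises the count above $P/T^2$. By Fact 10, a valid algorithm calls a tuple inside $X$ with probability at least $1/2$.

Simulate the algorithm by revealing, one at a time, whether the vertices of each called row are in $X$. Consider only the first $s$ vertices revealed. Say that a tuple *opens* when a second one of its vertices is about to be revealed. At that moment $k-1$ of its vertices are unrevealed, so it lies inside $X$ with conditional probability at most $q^{1-k}$.

At most $3s$ tuples open. Hence the first $\lfloor s/k\rfloor$ calls find a tuple inside $X$ with probability at most $3sq^{1-k}\le1/4$. With probability at least $1/4-o(1)$, therefore, $X$ is typical and more than $s/k$ calls are made. Some typical $X$ thus has expected cost $\Omega(q^{k-1})$. ∎

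*Proof of Proposition 9.* The query has one atom and $\kappa\le\binom n2/f$, so Theorem 2(a) gives the upper bound.

For the lower bound under the promise, let $L=\big\lfloor T^2\big(\binom n2-f\big)/(128f)\big\rfloor$. If $L=0$, then $n^2/f=O(1)$ and there is nothing to prove. Otherwise, color the entities independently and uniformly with $L$ colors, and merge entities of equal color. The result $D'$ is an equivalence relation.

If the entities have sizes $n_i$, the number of new matching pairs is
$$\sum_{i<j}n_in_j\,\mathbb I[\text{entities } i \text{ and } j\text{ have equal colors}].$$
Its mean $\mu$ is at least $128f/T^2$. The indicators are pairwise independent and $n_in_j\le4f$, so its variance is at most $4f\mu$. By Chebyshev's inequality, it exceeds $\mu/2$ with probability at least $7/8$, and then $D'$ is incompatible with $D$.

By Fact 10, a run on $D$ calls a newly matching pair with probability at least $7/16$. The run is independent of the coloring, so each call does so with probability at most $1/L$. Hence $\mathrm{OPT}(D)\ge7L/16$. ∎
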